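# Vertex Counting for Extended Formulations: Nash Equilibria and a Tight Bound for Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract** Goemans showed that a polytope with $v$ vertices has extension complexity at least $\log_2 v$, and that this gives the right order, $n\log n$, for the permutahedron. We study how far each statement can be pushed.

For polytopes of dimension $o(\log v)$, we prove that the best asymptotic constant in front of $\log_2 v$ is exactly $1/\log_2\gamma$. Here $\gamma$ is the growth rate, per pure strategy, of the maximum number of Nash equilibria of a nondegenerate bimatrix game. The constant lies between $1.451$ and $1.573$, and the rate $2\log_2 v$ given by reflections is already beaten in dimension six.

We then show that, for suitable processing times of doubly exponential magnitude, the completion time polytope of $n$ jobs has extension complexity $\Theta(n^2)$, although it is combinatorially a permutahedron.

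**Keywords** Extended formulations, permutahedron, bimatrix games, completion time polytope

**Mathematics Subject Classification (2020)** 90C10, 52B05, 91A05

## 1 Introduction

The extension complexity $\mathrm{xc}(P)$ of a polytope $P$ is the number of inequalities needed to describe $P$ when auxiliary variables are allowed. Goemans [8] proved that $\mathrm{xc}(P)\ge\log_2 v(P)$, where $v(P)$ is the number of vertices. Using sorting networks, he matched this bound up to a constant factor for the permutahedron $P_n$. This note asks two questions about the counting bound: what is its best constant, and does it stay tight when the permutahedron is given weights?

With no restriction on $P$, the upper bound theorem raises the constant from $1$ to $1/\log_2\frac{1+\sqrt5}{2}=1.440\ldots$ (see [7,16] for bounds of this kind), and duals of cyclic polytopes show that this is optimal. Those examples have dimension proportional to $\log v$. Polygons and permutahedra, where the bound is most useful, have dimension $o(\log v)$. In that range, the best constructions we know of, reflections [3,10] and deformed cubes [2], spend two inequalities to double the number of vertices. It is natural to expect that $2$ is the correct constant there.

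We show that it is not, and that finding the correct constant $\kappa$ is equivalent to an open problem in game theory. Namely, $\kappa=1/\log_2\gamma$, where $\gamma$ is the growth rate of the maximum number of equilibria of nondegenerate bimatrix games. Known estimates for games then give $1.451<\kappa<1.573$. One direction of the equivalence slightly improves the lower bound for the permutahedron, to $1.451\,n\log_2 n$ for large $n$. The other gives polytopes of dimension at most six with arbitrarily many vertices and $\mathrm{xc}(P)<1.921\log_2 v(P)$. In a larger fixed dimension, $1.921$ becomes $1.573$.

The construction also gives nondegenerate $n\times n$ games of fixed rank with at least $2.41^n$ equilibria, for infinitely many $n$. The largest previous count for fixed rank that we know of is $2^n-1$ [1].

The second question concerns the completion time polytope of single machine scheduling [14], which is $P_n$ when all jobs have unit length. Wolsey observed that it is always a projection of a cube with $n(n-1)$ facets (see [10]). As Brugger [4] points out, no bound that depends only on the face lattice can exceed order $n\log n$. He also shows that the hyperplane separation bound is trivial for the canonical slack matrix.

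We prove that some processing times, doubly exponential in $n$, require at least $(n^2-1)/16$ inequalities. Thus Wolsey's formulation is optimal up to a constant factor in the worst case, and no analogue of Goemans's construction gives $o(n^2)$ inequalities for all processing times. The proof yields a tight worst-case bound for the weighted zonotopes of every graph. The last section credits the ideas we borrow and lists what remains open.

## 2 Vertices, Inequalities and Nash Equilibria

We take $\mathrm{xc}(P)$ to be the least number of facets of a polyhedron having $P$ as an affine image. The minimum is attained by a polytope [9, Section 3.2]. We write $\mathbf 1$ for an all-ones vector and $[n]$ for $\{1,\dots,n\}$.

Consider two systems of $t=k+l$ linear inequalities, labelled by the same $t$ labels, on affine spaces of dimensions $k\ge1$ and $l\ge1$. A *simple vertex* of a system is a feasible point at which the number of tight inequalities equals the dimension, and which is the only solution of the corresponding equations. A *complementary pair* consists of a simple vertex of each system such that every label is tight at exactly one of the two. Under a sufficiently small change of the coefficients, every simple vertex persists with the same tight labels. Hence so does every complementary pair.

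A $k\times l$ bimatrix game $(A,B)$ defines two such systems, labelled in the order written:

$$x\ge0,\quad B^Tx\le\mathbf 1\qquad\text{and}\qquad Ay\le\mathbf 1,\quad y\ge0. \tag{1}$$

The game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support. Generic games are nondegenerate. The *rank* of the game is the rank of $A+B$ [11].

We use the following standard facts [17]. Payoffs can be made positive by adding a constant. For a nondegenerate game with positive payoffs, both systems in (1) define polytopes, and no feasible point has more tight inequalities than the dimension. The complementary pairs are then $(0,0)$ and, up to scaling, the Nash equilibria.

For $t\ge2$, let $N(t)$ be one plus the maximum number of equilibria of a nondegenerate $k\times l$ game with $k+l=t$. Define

$$\gamma=\sup_{t\ge2}N(t)^{1/t},\qquad \kappa=\frac1{\log_2\gamma}.$$

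The next two lemmas are essentially contained in the work of von Stengel [17] and Keiding [12]. We prove them in the form we need.

**Lemma 1** *Two systems with $t$ labels have at most $N(t)$ complementary pairs.*

*Proof* Suppose there is a complementary pair. In each system, take as coordinates the slacks of the inequalities tight at this pair. The other slacks are positive at the origin, so after scaling the systems have the form (1) for some real matrices $A,B$. Perturb these matrices to make the game nondegenerate while keeping all complementary pairs.

Every pair $(x,y)\ne(0,0)$ has $x\neq0$ and $y\ne0$, since either vertex determines the other. If $x_i>0$, then $(Ay)_i=1=\max_{i'}(Ay)_{i'}$, and likewise for the second player. So normalizing $x$ and $y$ gives an equilibrium. Its supports determine the tight labels, and therefore distinct pairs give distinct equilibria. □

**Lemma 2** *We have $(1+\sqrt2)^{1/2}\le\gamma\le(27/4)^{1/4}$. Consequently $1.451<\kappa<1.573$.*

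*Proof* For even $n$, von Stengel [17] constructs nondegenerate $n\times n$ games with $\Theta((1+\sqrt2)^n/\sqrt n)$ equilibria. This gives the lower bound on $\gamma$.

For the upper bound, one of the two polytopes in (1) has dimension $d\le t/2$. By the upper bound theorem [13], its number of vertices is at most

$$\binom{t-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{t-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\le 2\max_{0\le j\le t/4}\binom{t-j}{j}.$$

Since $\binom{t-j}{j}(1/3)^j(2/3)^{t-2j}\le1$, we have

$$\binom{t-j}{j}\le(3/2)^t(4/3)^j\le(27/4)^{t/4}\qquad(j\le t/4).$$

Thus $N(t)\le2(27/4)^{t/4}$. Lemma 1, applied to $s$-fold products of systems, gives $N(t)^s\le N(st)$. Letting $s\to\infty$ removes the factor $2$. □

We now strengthen the counting bound. The two systems will come from an extension of $P$ and from its dual multipliers.

**Theorem 1** *Let $P$ be a polytope of dimension $D\ge1$, and let $t=\mathrm{xc}(P)$. Then*

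$$v(P)\le\binom{t}{D-1}N(t-D+1)\le\binom{t}{D-1}\gamma^{t}.$$

*Proof* After affine changes of coordinates, $P$ is the projection onto the first $D$ coordinates of a full-dimensional polytope $Q=\{z\in\mathbb R^d:Gz\le h\}$, where $G$ has $t>d$ rows.

A small perturbation of $(G,h)$ changes $Q$, and hence $P$, only slightly in the Hausdorff metric. It cannot decrease $v(P)$, because a limit of polytopes with fewer vertices has fewer vertices. We may therefore assume that the entries of $G$ and $h$ are algebraically independent. In particular, exactly $d$ inequalities are tight at each vertex of $Q$.

Let $G_2$ consist of the last $d-D$ columns of $G$. Put $l=d-D+1$, $k=t-d$, and

$$\Lambda=\{\lambda\in\mathbb R^t:\ \lambda\ge0,\ G_2^T\lambda=0,\ \mathbf 1^T\lambda=1\}.$$

There are $l$ equations here. At a vertex of $\Lambda$, the columns of these equations indexed by the support are linearly independent, so the support has at most $l$ elements. It has at least $l$ elements, since any $l-1$ rows of $G_2$ are linearly independent.

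For each vertex $u$ of $P$, choose a vertex $z_u$ of $Q$ that projects to $u$, and let $Z_u$ be its set of $d$ tight rows. Some nonzero objective $c\in\mathbb R^D$ is maximized over $P$ at $u$. By linear programming duality, $(c,0)$ is a nonnegative combination of the rows in $Z_u$. Hence the face of $\Lambda$ consisting of vectors supported in $Z_u$ is nonempty. Choose a vertex $\lambda_u$ of this face. The set

$$I_u=Z_u\setminus\operatorname{supp}\lambda_u$$

has $d-l=D-1$ elements.

Fix a set $I$ that occurs as some $I_u$, and let $J=[t]\setminus I$, so that $|J|=k+l$. Consider two systems labelled by $J$:

- the inequalities $\lambda_r\ge0$ for $r\in J$, on the affine space $\{\lambda:\lambda_I=0,\ G_2^T\lambda=0,\ \mathbf 1^T\lambda=1\}$, which has dimension $k$;
- the inequalities $G_rz\le h_r$ for $r\in J$, on the affine space $\{z:G_Iz=h_I\}$, which has dimension $l$.

Whenever $I_u=I$, the point $\lambda_u$ is a simple vertex of the first system, with tight set $J\setminus Z_u$. The point $z_u$ is a simple vertex of the second, with tight set $J\cap Z_u$. They form a complementary pair, and distinct $u$ give distinct pairs. By Lemma 1, at most $N(t-D+1)$ vertices $u$ have $I_u=I$. Summing over $I$ completes the proof. □

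**Corollary 1** *For any sequence of polytopes with $v(P)\to\infty$ and $\dim P=o(\log v(P))$,*

$$\mathrm{xc}(P)\ge(\kappa-o(1))\log_2v(P).$$

*In particular, $\mathrm{xc}(P_n)\ge1.451\,n\log_2n$ for all large $n$.*

*Proof* We may assume $t\le2\log_2v(P)$. Then $\log\binom{t}{D-1}=o(\log v(P))$, and Theorem 1 gives the bound. The permutahedron has dimension $n-1$ and $n!$ vertices. □

For the converse we start from a product of many copies of a game. The product has many equilibria, but its rank is large. We lower the rank by coupling the copies, and we place them at such different scales that the coupling destroys no equilibrium.

**Theorem 2** *Suppose that a nondegenerate $k\times l$ game with $l\ge2$ has $N-1$ equilibria. Then for every $s\ge1$ there exist*

1. *a polytope $P$ with $\dim P\le l$, $v(P)\ge N^s$ and $\mathrm{xc}(P)\le s(k+l)$;*
2. *a nondegenerate $sk\times sl$ game of rank at most $l-1$ with at least $N^s-1$ equilibria.*

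*Proof* Let $(A,B_0)$ be the game, with positive payoffs. We first rescale to gain one dimension. For small $\epsilon>0$, the vectors

$$u=(1,-\epsilon,\dots,-\epsilon)^T,\qquad u'=(\epsilon,-1,\dots,-1)^T$$

satisfy $Au>0$ and $B_0u'<0$. There are thus positive diagonal matrices $D_1,D_2$ with $D_2u=u'$ and $D_1B_0u'=-Au$. Put

$$B=D_1B_0D_2,\qquad\beta=D_2\mathbf 1,\qquad C=A+B.$$

Then $C$ has positive entries and $Cu=0$, so $\operatorname{rank}C\le l-1$. Also, $B^Tx\le\beta$ is equivalent to $B_0^T(D_1x)\le\mathbf 1$. Therefore the systems

$$x\ge0,\quad B^Tx\le\beta\qquad\text{and}\qquad Ay\le\mathbf 1,\quad y\ge0\tag{2}$$

have $N$ complementary pairs.

For a large number $M$, define polytopes $X\subset(\mathbb R^k)^s$ and $Y\subset(\mathbb R^l)^s$ by the following inequalities, for $j\in[s]$:

$$X:\quad x_j\ge0,\qquad B^Tx_j+C^T\sum_{i<j}x_i\le M^j\beta,$$

$$Y:\quad Ay_j+C\sum_{i<j}y_i\le M^j\mathbf 1,\qquad y_j\ge0.$$

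Substitute $x_j=M^j\xi_j$ and $y_j=M^j\eta_j$, and divide the $j$th group of inequalities by $M^j$. As $M\to\infty$, the resulting systems converge to the $s$-fold products of the systems (2). So for large $M$, the systems for $X$ and $Y$ have at least $N^s$ complementary pairs.

For $x\in X$ and $y\in Y$, let $g(x,y)\ge0$ be the sum, over all labels, of the slack at $x$ times the slack at $y$. On expanding, each product $x_i^TCy_j$ occurs exactly once, and

$$g(x,y)=\sum_jM^j\mathbf 1^Tx_j+\sum_jM^j\beta^Ty_j-\Big(\sum_ix_i\Big)^TC\Big(\sum_jy_j\Big).$$

For fixed $x$, this is an affine function of

$$\pi(y)=\Big(C\sum_jy_j,\ \sum_jM^j\beta^Ty_j\Big).$$

Let $P=\pi(Y)$. Then $\dim P\le\operatorname{rank}C+1\le l$ and $\mathrm{xc}(P)\le s(k+l)$.

Let $(x,y)$ be a complementary pair. A point $y'\in Y$ has $g(x,y')=0$ exactly when every label that is slack at $x$ is tight at $y'$, that is, when $y'=y$. Hence $\pi(y)$ is the unique minimizer of an affine function on $P$, and $y$ is its only preimage in $Y$. Distinct pairs therefore give distinct vertices of $P$. This proves the first statement.

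For the second, write the systems as $x\ge0$, $\hat B^Tx\le c$ and $\hat Ay\le b$, $y\ge0$. Every block of $\hat A+\hat B$ equals $C$. Multiply both $\hat A$ and $\hat B$ by $\operatorname{diag}(b)^{-1}$ on the left and by $\operatorname{diag}(c)^{-1}$ on the right. This gives a game of rank at most $l-1$ whose systems (1) are rescalings of those for $X$ and $Y$. As in Lemma 1, it has at least $N^s-1$ equilibria.

It remains to check nondegeneracy. The payoffs are nonnegative, and a best response always has positive payoff. So every mixed strategy scales to a feasible point at which its best responses are tight. It thus suffices to show that no point of $X$ or $Y$ has more tight inequalities than the dimension.

In the coordinates $\xi,\eta$, the two polytopes lie inside the bounded products of the systems (2), because $C\ge0$. If such points existed for arbitrarily large $M$, a limit point would have too many tight inequalities in one of the factors. This contradicts the nondegeneracy of $(A,B_0)$. □

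Let $c_D$ be the limit inferior of $\mathrm{xc}(P)/\log_2v(P)$ as $v(P)\to\infty$, over polytopes of dimension at most $D$.

**Corollary 2** *The sequence $c_D$, $D\ge 2$, is nonincreasing and converges to $\kappa$. In particular, the constant $\kappa$ in Corollary 1 is best possible, and $c_D<1.573$ for some $D$. Moreover, $c_6\le12/\log_276<1.921$.*

*Proof* Monotonicity is clear, and Corollary 1 gives $c_D\ge\kappa$. For small $\epsilon>0$, the definition of $\gamma$ provides a game with $(k+l)/\log_2N\le\kappa+\epsilon<2$. This game has $l\ge2$, since otherwise $N=2$. Theorem 2 then gives $c_l\le\kappa+\epsilon$. For the last claim, use the nondegenerate $6\times6$ game with $75$ equilibria from [17]. □

The same game gives nondegenerate $6s\times6s$ games of rank at most five with at least $76^s-1$ equilibria. Starting from one sufficiently large game of [17] gives fixed rank and at least $2.41^n$ equilibria in size $n\times n$, for infinitely many $n$.

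## 3 A Quadratic Bound for the Completion Time Polytope

Given processing times $p_1,\dots,p_n>0$ and an order $\sigma$ of the jobs, job $j$ completes at time $C^\sigma_j=p_j+\sum_{i<_\sigma j}p_i$. The *completion time polytope* is the convex hull of the vectors $C^\sigma$.

More generally, for a graph $\Gamma=([n],E)$, consider the zonotope

$$Z(\Gamma,p)=\sum_{ij\in E}p_ip_j\,[\mathbf e_i,\mathbf e_j],$$

where the $\mathbf e_i$ are unit vectors. It is the convex hull of the points $x^\sigma$ given by $x^\sigma_j=\sum_{ij\in E,\ i<_\sigma j}p_ip_j$. For the complete graph, $x_j^\sigma=p_j(C_j^\sigma-p_j)$, so the zonotope is affinely equivalent to the completion time polytope. Being an image of a cube, $Z(\Gamma,p)$ has extension complexity at most $2|E|$.

**Theorem 3** *If $\Gamma$ has a cut with $w$ edges, then there are positive integers $p_j\le n^{9\cdot2^n}$ such that*

$$\mathrm{xc}(Z(\Gamma,p))\ge w/4.$$

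*Consequently, $|E|/8\le\max_p\mathrm{xc}(Z(\Gamma,p))\le2|E|$ for every graph. The largest extension complexity of a completion time polytope with $n$ jobs lies between $(n^2-1)/16$ and $n(n-1)$.*

*Proof* The consequences follow by taking a maximum cut. For the main claim, assume $w\ge1$. Call the $K$ jobs on one side of the cut *long* and the $L$ jobs on the other side *short*, and number the two sides separately. Long jobs have processing time $1$. Short job $a\in[L]$ has processing time

$$q_a=\rho^{\,2^{L-a}-2^L},\qquad\rho=n^9.$$

Thus $1>q_1>\dots>q_L$. Multiplying all times by $\rho^{2^L}$ gives integers of the stated size and only dilates the zonotope.

For a set $U$ of jobs, the inequality $\sum_{j\in U}x_j\ge\sum_{ij\in E,\ i,j\in U}p_ip_j$ is valid, and it is tight at orders that begin with $U$. Its slack at $x^\sigma$ is

$$\Phi(U,\sigma)=\sum_{ij\in E:\ i\notin U,\ j\in U,\ i<_\sigma j}p_ip_j.$$

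By Yannakakis's factorization theorem [18], the matrix $\Phi$ is a sum of $m=\mathrm{xc}(Z(\Gamma,p))\le n^2$ nonnegative matrices of rank at most one. We select many entries of $\Phi$ and show that each summand can contribute substantially to only a few of them.

*The entries.* For $S\subseteq[L]$ and $k\in[K]$, let $U(S,k)$ consist of the short jobs in $S$ and the long jobs $1,\dots,k-1$.

A *triple* is $e=(S,a,k)$, where $a\in S$ and short job $a$ is adjacent to long job $k$. We call $k$ its *level*. There are $w2^{L-1}$ triples. To $e$ we associate the order $\sigma_e$ that lists

1. the short jobs in $S\setminus\{a\}$,
2. the long jobs $1,\dots,k$,
3. the short job $a$,
4. the long jobs $k+1,\dots,K$,
5. the short jobs outside $S$,

with each group in increasing order of index. Then $\Phi(U(S,k),\sigma_e)=q_a$, since only the pair formed by $a$ and long job $k$ contributes.

Define

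$$T_e(k')=\begin{cases}S\setminus\{a\}&\text{if }k'\le k,\\ S&\text{if }k'>k.\end{cases}$$

The set $U(T_e(k'),k')$ is an initial segment of $\sigma_e$. Hence every pair that contributes to $\Phi(U(S',k'),\sigma_e)$ contains a short job of the symmetric difference $S'\triangle T_e(k')$. This slack is therefore zero if the symmetric difference is empty, and at most $n^2q_h$ if its least element is $h$.

Assign each triple $e$ to a summand whose entry at $(U(S,k),\sigma_e)$ is at least $q_a/m$. Let $\mathcal F$ be the set of triples assigned to one summand. It suffices to prove

$$|\mathcal F|\le2^{L+1}.\tag{3}$$

*Two triples in one summand.* Let $e=(S,a,k)$ and $f=(S',b,k')$ belong to $\mathcal F$. The summand has rank one and is entrywise at most $\Phi$. Therefore

$$\frac{q_aq_b}{m^2}\le\Phi(U(S',k'),\sigma_e)\,\Phi(U(S,k),\sigma_f).$$

Both slacks on the right are thus nonzero, so the indices

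$$h=\min\big(S'\triangle T_e(k')\big),\qquad h'=\min\big(S\triangle T_f(k)\big)$$

exist, and $q_aq_b\le n^8q_hq_{h'}$. The exponents of $\rho$ are integers and $\rho>n^8$. It follows that

$$2^{-a}+2^{-b}\le2^{-h}+2^{-h'}.\tag{4}$$

Say that $f$ is *below* $e$ if $a\le b$ and $S\cap[a-1]=S'\cap[a-1]$. In that case $h,h'\ge a$, and (4) gives

$$h\le b,\qquad h'\le b,\qquad\min(h,h')=a.\tag{5}$$

We draw four conclusions.

(a) *If $S=S'$, then $k=k'$.* If, say, $k'>k$, then $T_e(k')=S'$, and $h$ would not exist.

(b) *If $f$ is below $e$ and $a\in S'$, then $k'\le k$.* Otherwise $T_e(k')=S$, so $h>a$. By (5), $b>a$. Then $a\in T_f(k)$, so $h'>a$ as well. This contradicts (5).

(c) *If $a<b$ and $S$ agrees with $S'$ on $[b-1]$, then $b\in S$ if and only if $k\le k'$.* Here $h'\ge b$, so $h'=b$ by (5). Thus $b\in S$ exactly when $b\notin T_f(k)$.

(d) *If $a<b$, $k'\le k$, and $S\setminus\{a\}$ agrees with $S'$ on $[b-1]$, then $b\notin S$.* Here $T_e(k')=S\setminus\{a\}$, so $h\ge b$, and $h=b$ by (5). Since $b\in S'$, we get $b\notin S$.

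*Counting in a binary tree.* Regard the subsets of $[L]$ as the leaves of the tree of binary strings of length at most $L$. Place each triple $(S,a,k)\in\mathcal F$ at the node given by the first $a-1$ bits of $S$, and call such nodes *marked*. Then $f$ is below $e$ exactly when its node lies in the subtree rooted at the node of $e$. By (b), all triples at a marked node have the same level, which we call the level of the node.

A marked node is *good* if no marked node in its subtree has a larger level.

Each set $S$ occurs in at most one triple whose node is not good. Indeed, by (a), two triples with the same set have the form $(S,a,k)$ and $(S,b,k)$ with $a<b$. Every triple below the second is also below the first, and its set contains $a$. By (b), its level is at most $k$. So the node of the second triple is good. Hence at most $2^L$ triples lie at nodes that are not good.

It remains to count the triples at good nodes. Call a set of leaves *thin* if no two distinct members have a marked lowest common ancestor. Let $H(\nu)$ be the largest size of a thin set of leaves in the subtree of $\nu$. Then $H=1$ at a leaf. At an internal node with children $\nu0$ and $\nu1$,

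$$H(\nu)=\begin{cases}\max\{H(\nu0),H(\nu1)\}&\text{if $\nu$ is marked},\\ H(\nu0)+H(\nu1)&\text{otherwise}.\end{cases}$$

Consider the triples $(S,a,k)$ at a good node $\nu$. They share $a$ and $k$, and their sets $S$ lie in the subtree of $\nu1$. By (c), those sets whose paths pass through a given marked node of this subtree all continue to the same child. So these sets form a thin set.

The sets $S\setminus\{a\}$ lie in the subtree of $\nu0$. Since $\nu$ is good, (d) applies at every marked node there, and these sets also form a thin set. The number of triples at $\nu$ is therefore at most

$$\min\{H(\nu0),H(\nu1)\}=H(\nu0)+H(\nu1)-H(\nu).$$

The right side is nonnegative at every internal node. Its sum over all internal nodes telescopes to $2^L-H(\text{root})$. Thus at most $2^L$ triples lie at good nodes, which proves (3). We conclude that $m\ge w2^{L-1}/2^{L+1}=w/4$. □

The instances above have $L+1$ distinct processing times. So for $2\le d\le n$, some instance with $d$ distinct times requires at least $(d-1)(n-d+1)/4$ inequalities. The lower bounds also hold for Queyranne's scheduling polyhedron [14], which allows idle time and has the completion time polytope as a face.

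## 4 Related work and open questions

The construction in Theorem 2 is a deformed product in the spirit of the Goldfarb cube and of Amenta and Ziegler [2]. Its closest precursor is the family of rank-one games of Adsul et al. [1], where two triangular payoff matrices sum to a matrix of rank one. We put an arbitrary game in place of each diagonal entry. The function $g$ is the usual complementarity gap of a bimatrix game. Since $\gamma$ is unknown, Corollary 2 identifies $\kappa$ without evaluating it. We also do not know whether $c_2=2$, that is, whether reflections are asymptotically optimal for polygons.

The proof of Theorem 3 uses the orders of magnitude of the slacks, and not only their zero pattern. This idea underlies Shitov's tropical lower bounds [15], and inequality (4) is a weighted form of the fooling set condition (see [5]). Polygons already show that extension complexity is not determined by the face lattice [6]. Our argument needs doubly exponential processing times to obtain the last equality in (5). We leave open whether integers with polynomially many bits can force $\Omega(n^2)$ inequalities.
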